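\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{alg}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dft}{def}

\title{Entropy Bounds on the Number of Newton Steps for Monotone Problems,\\
with Applications to Dynamic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The classical bound on the number of Newton steps for an inequality-constrained problem grows with the number of unknowns. We bound this number by the complexity of the solution instead. Suppose that an approximate primal-dual solution of a monotone complementarity problem agrees, up to a factor of two in each entry, with an unknown member of a known finite family $\cH$ of positive pairs. Then $\cO(\log|\cH|)$ Newton steps suffice to match its accuracy in an energy sense.

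It follows that a strongly monotone linear complementarity problem whose solution has $k$ monotone pieces can be solved with $\cO(k\Lambda^2)$ linear systems. Here $\Lambda$ is the logarithm of the dimension, the conditioning and the inverse tolerance. No sparsity is assumed. This algorithm enumerates $\cH$. A second algorithm does only linear work between two systems and solves $\cO(k^5\Lambda^{16})$ of them.

For linear-quadratic dynamic optimization we obtain the same counts with $\Lambda=\log(1/\eps)$, on all refinements of a sufficiently fine grid. We assume piecewise monotone slacks and approximate multipliers, a state derivative of bounded variation, and coercivity in a negative Sobolev norm. This admits singular arcs and state constraints of any order, and does not require strict complementarity. For nonlinear problems we prove a local result in function space, under coercivity and a surjectivity condition.
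\end{abstract}

\section{Introduction}

\subsection{The Cost of Inequalities in Dynamic Optimization}
Neuenhofen and Kerrigan \cite{NK} study the problem
\begin{equation}\tag{DOP}\label{DOP}
\begin{aligned}
\min_{x=(y,z)\in\cX}\quad &F(x):=\int_\Omega f(\dot y,y,z,t)\,\mathrm dt\\
\text{subject to}\quad &b\big(y(t_1),\dots,y(t_{n_t})\big)=0,\qquad
c(\dot y,y,z,t)=0\ \text{ and }\ z\ge0\ \text{ a.e.\ in }\Omega,
\end{aligned}
\end{equation}
where $\Omega$ is a bounded interval and $\cX=H^1(\Omega)^{n_y}\times L^2(\Omega)^{n_z}$. They penalize the residual $r(x):=\|c\|_{L^2}^2+|b|^2$, add an integral logarithmic barrier, and minimize over a finite element space. They show that the optimality gap $g_{\rm opt}:=\max\{0,F(x_h)-F(x^\star)\}$ and the feasibility residual $r_{\rm feas}:=r(x_h)$ tend to zero, provided that the discrete problem is solved accurately.

The cost of solving it is left open. The authors observe that solvers tend to need more iterations on finer meshes, and they argue that their integral scaling should counteract this. For convex quadratic problems with $N$ inequalities, the classical guarantee is $\cO(\sqrt N)$ Newton steps per digit \cite{KMY,RWR}. Since $N$ typically grows like a power of $1/\eps$, so does this bound.

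Yet refining the mesh does not make the solution more complicated. It often has a few arcs, on each of which the slacks and multipliers rise or fall. We ask whether the number of these arcs can replace $N$.

\subsection{Contributions}
We show that it can. A Newton step below is the predictor step of a primal-dual interior-point method. For quadratic problems it is one linear system in the given matrix plus a positive diagonal. What is new is the choice of the points at which the steps are taken.
\begin{itemize}
\item Suppose that a monotone problem has a solution with gap $\delta$ that agrees within a factor of two with a member of a finite family $\cH$ of positive pairs. Then $\cO(\log|\cH|)$ Newton steps produce a list of points, most of which have energy error $\cO(\delta)$ and approximately identify the active set (Theorem~\ref{thm:entropy}). The constants are absolute. The algorithm enumerates $\cH$.
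\item If that member is a sparse combination of elements of a dictionary, it suffices to enumerate the dictionary, at a polynomial loss in the number of steps and in the error constant (Theorem~\ref{thm:dict}).
\item A strongly monotone linear complementarity problem whose solution has $k$ monotone pieces needs $\cO(k\Lambda^2)$ linear systems, or $\cO(k^5\Lambda^{16})$ with linear overhead per system (Theorem~\ref{thm:lcp}). Dimension and conditioning enter only through their logarithm $\Lambda$. The matrix may be dense and nonsymmetric.
\item For linear-quadratic instances of \eqref{DOP} that satisfy (A.1)--(A.3) below, these counts hold with $\Lambda=\log(1/\eps)$ on all refinements of a sufficiently fine grid. No initial guess is needed (Theorem~\ref{thm:dop}).
\item For nonlinear problems that satisfy (B.1)--(B.3) in Section~\ref{sec:nonlinear}, the same counts hold in function space from a sufficiently good initial guess (Theorem~\ref{thm:nonlinear}).
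\end{itemize}

\subsection{Motivation from Interior-Point Methods}
A path-following method keeps every slack and multiplier positive. One entry that changes quickly can therefore shorten the step for all the others. We do not follow a path, and we allow the result of a Newton step to have negative entries. The result is used as a measurement: by monotonicity, it yields a linear inequality that the solution satisfies. We take the step at a weighted mean of all shapes that the solution could still have. With suitable weights, either the inequality excludes a fixed fraction of these shapes, or the step is already accurate for most of them.

\subsection{Literature on Mesh Independence}
Weiser \cite{Weiser} proves linear convergence of a short-step interior-point method in function space under regularity assumptions. Ulbrich and Ulbrich \cite{UU} obtain global linear and local superlinear convergence for control constraints. Schiela \cite{Schiela} proves convergence of path following for state constraints.

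Semismooth Newton methods have a local mesh-independence theory \cite{HU}. A recent continuous-time version converges locally under strong convexity and constraint qualifications \cite{JLN}. On the other hand, the iteration counts of active set methods can grow under refinement \cite{PH}. We know of no published global polylogarithmic bound that covers singular arcs together with state constraints of higher order.

\subsection{Literature on Iteration Bounds}
Lee and Sidford \cite{LS} replace $\sqrt N$ by the square root of the rank for linear programs. In \eqref{DOP} the rank grows with the mesh. Dong, Lee and Ye \cite{DLY} solve linear programs of small treewidth in nearly linear time, by making the individual steps cheap. Allamigeon et al.\ \cite{ADLNV} bound the number of steps by the piecewise linear complexity of the central path, times a polynomial in $N$. See also \cite{MVV} for recent work on Newton steps for complementarity problems. Our hypothesis concerns one approximate solution and places no condition on the central path.

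Several of our tools are borrowed. Separating inequalities from resolvent steps underlie projective splitting \cite{ES}. Algorithm~\ref{alg:elim} follows the halving and weighted majority algorithms \cite{LW}, with weights related to matrix scaling \cite{Sinkhorn}. Algorithm~\ref{alg:dict} combines Clarkson's doubling argument \cite{Clarkson} with a rescaled simplex, in the spirit of \cite{YL,Chubanov}. Lemma~\ref{lem:median} is the median device of \cite{NY}.

\subsection{Notation}
Let $(\cI,\mu)$ be a probability space and $\ip zs:=\int zs\,\mathrm d\mu$. For a discrete problem, $\cI$ indexes the inequalities. A \emph{pair} is an element $u=(z,s)$ of $L^2(\mu)^2$. We write
\[
[u,u']:=\ip z{s'}+\ip{z'}s .
\]
Inequalities, products, quotients and $u^\pm:=\max\{\pm u,0\}$ are taken entrywise. A pair is \emph{simple} if it takes finitely many values. It is \emph{positive} if it is simple and all its values are positive.

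A sequence or function has \emph{$k$ pieces} if its domain splits into at most $k$ intervals on which it is weakly monotone. For several components, the pieces are added up.

For \eqref{DOP} we scale time so that $n_z|\Omega|=1$. As in \cite{NK}, $\cX_{h,p}\subset\cX$ consists of piecewise polynomials of degree $p\ge1$, where $z$ may be discontinuous. We collect the equality constraints in $\cC(x):=(c,b)$, so that $r=\|\cC\|^2$. The dual space of $H^q_0$ is $H^{-q}$.

\subsection{Assumptions}
The following assumptions are used only in Theorem~\ref{thm:dop}. Let $f$ be convex quadratic in $(\dot y,y,z)$ and let $c,b$ be affine, all with bounded measurable coefficients. Put $Q(d):=\frac12F''[d,d]$.
\begin{itemize}
\item[(A.1)] There is a minimizer $x^\star=(y^\star,z^\star)$ such that $z^\star$ is bounded and has $k$ pieces, and $\dot y^\star$ has bounded variation.
\item[(A.2)] There is $\gamma\ge1$ such that for every small $\sigma>0$ there are square-integrable multipliers $\nu_\sigma$ and $s_\sigma\ge0$, where $s_\sigma$ has $k$ pieces, with
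\[
\|F'(x^\star)+\cC'^*\nu_\sigma-(0,s_\sigma)\|_{\cX^*}\le\sigma,\quad
\ip{s_\sigma}{z^\star}\le\sigma,\quad
\|\nu_\sigma\|+\|s_\sigma\|_{L^\infty}\le\sigma^{-\gamma}.
\]
\item[(A.3)] There are an integer $q\ge0$ and a constant $C$ with $\|d_z\|_{H^{-q}}^2\le C\big(Q(d)+\|\cC'd\|^2\big)$ for all $d=(d_y,d_z)\in\cX$.
\end{itemize}

We comment on each.
\begin{itemize}
\item[(A.1)] holds if the solution consists of finitely many arcs, each analytic up to its end points. The arcs may be arbitrarily short and their positions are unknown. Chattering is excluded.
\item[(A.2)] holds if there are square-integrable multipliers with $s$ bounded and piecewise monotone. It also admits finitely many Dirac masses on pure state constraints with Lipschitz coefficients. Spreading such a mass over an interval of length $\eta$ changes its action on $H^1$ by $\cO(\eta^{1/2})$ and gives a density of size $\cO(1/\eta)$. Multipliers need not be unique or strictly complementary.
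\item[(A.3)] follows from the usual coercivity when $q=0$, and larger $q$ admits singular arcs. For example, consider a time-invariant system with given initial state and control $w$. Let the quadratic part of $f$ be the squared norm of a linear output, and let $z$ be an affine function of the state and $w$. If the transfer matrix from $w$ to the output is left invertible, then (A.3) holds. Indeed, a left inverse is a polynomial plus a proper rational matrix, so it maps $L^2$ boundedly into some $H^{-q}$.
\end{itemize}

\subsection{Outline}
Section~\ref{sec:reform} describes the information contained in one Newton step. Sections~\ref{sec:elim} and~\ref{sec:dict} present the two algorithms. Section~\ref{sec:counts} applies them to complementarity problems and to dynamic optimization. Section~\ref{sec:concl} concludes.

\section{Reformulation as a Search Problem}\label{sec:reform}

\subsection{Newton Steps and Approximate Solutions}
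Let $\cG$ be a set of pairs. The complementarity problem asks for $(z,s)\in\cG$ with $z,s\ge0$ and $\ip zs=0$. To minimize a convex function $G$ over $z\ge0$, one takes the graph of its gradient.

\begin{defn}[Newton Step]
A \emph{Newton step} at a positive pair $\bar u=(\bar z,\bar s)$ returns a pair $u=(z,s)\in\cG$ with
\begin{equation}\label{eq:newton}
z/\bar z+s/\bar s=1 .
\end{equation}
\end{defn}

Equation \eqref{eq:newton} is the linearization of $zs=0$ at $\bar u$. We assume that Newton steps exist, which is true whenever $\cG$ is maximal monotone \cite{Minty}. If $\cG$ is affine, a step is one linear system. If $\cG$ is the graph of $\nabla G$, it is the inequality-free problem
\begin{equation}\label{eq:prox}
\min_z\ G(z)+\frac12\int\frac{\bar s}{\bar z}\,(z-\bar z)^2\,\mathrm d\mu ,
\end{equation}
which is nonlinear unless $G$ is quadratic. Both algorithms access $\cG$ only through Newton steps.

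\begin{defn}[$\delta$-Solution]
Let $\delta>0$. A pair $\hat u\ge0$ is a \emph{$\delta$-solution} if
\[
E(u):=\ip zs-[u,\hat u]+\delta\ \ge\ 0\qquad\text{for all }u=(z,s)\in\cG .
\]
A positive pair $v$ \emph{brackets} $\hat u$ if $v\le\hat u\le2v$.
\end{defn}

The first condition says that the Fitzpatrick function \cite{Fitz} of $\cG$ is at most $\delta$ at $\hat u$. We call $E$ the \emph{energy error}, because
\[
E(u)=\ip{z-\hat z}{s-\hat s}+\delta-\ip{\hat z}{\hat s}.
\]
In particular, if $\cG$ is monotone, then every nonnegative $\hat u\in\cG$ with gap $\ip{\hat z}{\hat s}\le\delta$ is a $\delta$-solution. In general $\hat u$ need not belong to $\cG$.

For a proposed active set $A\subset\cI$, put $\dft_A(z,s):=\int_Az\,\mathrm d\mu+\int_{\cI\setminus A}s\,\mathrm d\mu$. Our algorithms issue \emph{reports} $(u,A)$ with $u\in\cG$. Given a $\delta$-solution $\hat u$, a report is \emph{$\Theta$-accurate} if
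\[
E(u)\le\Theta\delta\qquad\text{and}\qquad\dft_A(\hat u)^2\le\Theta\delta .
\]

\subsection{The Information in One Step}
For a Newton step $u$ at $\bar u$, define
\begin{gather*}
V:=\ip{\bar z}{\bar s}=\tfrac12[\bar u,\bar u],\qquad
\psi:=z/\bar z-s/\bar s,\qquad
Y:=\frac1V\int\psi^2\,\bar z\bar s\,\mathrm d\mu,\\
\varphi:=u^+-2u^-,\qquad \varphi_0:=\ip zs+\delta,\qquad A:=\{\bar z\le\bar s\}.
\end{gather*}
By \eqref{eq:newton}, $z/\bar z=(1+\psi)/2$ and $s/\bar s=(1-\psi)/2$. Therefore
\begin{equation}\label{eq:id}
[u,\bar u]=V,\qquad \ip zs=\tfrac14V(1-Y),\qquad [u^2/\bar u,\bar u]=\tfrac12V(1+Y).
\end{equation}
Since $(|\psi|-1)^+\le\min\{\psi^2/4,|\psi|\}$, we also have
\begin{equation}\label{eq:neg}
[u^-,\bar u]=\frac12\int(|\psi|-1)^+\,\bar z\bar s\,\mathrm d\mu\le V\min\{Y/8,\sqrt Y/2\}.
\end{equation}
For every simple $v\ge0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
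[|u|,v]^2\le[\bar u,v]\cdot[u^2/\bar u,v].
\end{equation}

When $V$ is large compared with $\delta$, the step separates $\bar u$ from every bracket.

\begin{lem}[Separation]\label{lem:cut}
If $v$ brackets a $\delta$-solution, then $[\varphi,v]\le\varphi_0$. On the other hand,
\[
[\varphi,\bar u]-\varphi_0\ \ge\ V\big(\tfrac34+\tfrac18Y\big)-\delta .
\]
\end{lem}
\begin{proof}
From $v\le\hat u\le2v$ and $E(u)\ge0$ we get $[\varphi,v]\le[u^+,\hat u]-[u^-,\hat u]\le\varphi_0$. For the second claim, write $\varphi=u-u^-$. By \eqref{eq:id} and \eqref{eq:neg}, the left side is at least $V-VY/8-V(1-Y)/4-\delta$.
\end{proof}

The margin grows with $Y$. This is what allows us to use steps with large negative entries.

When $V$ is small, the step is accurate for most of the pairs from which $\bar u$ was formed. We say that the step \emph{$K$-serves} a simple pair $v\ge0$ if
\begin{equation}\label{eq:serve}
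[u^-,v]\le\tfrac12KV\sqrt Y\qquad\text{and}\qquad\dft_A(v)\le K\sqrt V .
\end{equation}

\begin{lem}[Accuracy]\label{lem:serve}
Let $K\ge1$.
\begin{enumerate}
\item[(a)] Let $\bar u=\sum_j\lambda_jv_j$ with $\lambda_j\ge0$ and simple $v_j\ge0$. Then the $v_j$ that are not $K$-served have total $\lambda$-weight at most $2/K$.
\item[(b)] If a bracket of the $\delta$-solution $\hat u$ is $K$-served, then $E(u)\le\delta+2K^2V$ and $\dft_A(\hat u)^2\le4K^2V$.
\end{enumerate}
\end{lem}
\begin{proof}
We have $\dft_A(\bar u)=\int\min\{\bar z,\bar s\}\,\mathrm d\mu\le\sqrt V$. Part (a) follows from this, \eqref{eq:neg} and Markov's inequality. For (b), let $v$ be the bracket. Since $\hat u\le2v$, we have $\dft_A(\hat u)\le2K\sqrt V$ and
\[
E(u)\le\delta+\tfrac14V(1-Y)+2[u^-,v]
\le\delta+V\big(\tfrac14+K\sqrt Y-\tfrac14Y\big)\le\delta+V\big(\tfrac14+K^2\big).\qedhere
\]
\end{proof}

The algorithms will guarantee that most of their reports are accurate. The next lemma extracts a single point.

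\begin{lem}[Median]\label{lem:median}
Suppose that more than half of the points $x_1,\dots,x_T$ lie within distance $\eta$ of $x$ in some seminorm. Let $x_j$ be the centre of a smallest closed ball that is centred at one of the points and contains more than half of them. Then $x_j$ lies within $3\eta$ of $x$.
\end{lem}
\begin{proof}
The ball has radius at most $2\eta$. Two majorities intersect, so it contains a point within $\eta$ of $x$.
\end{proof}

\section{Elimination Method}\label{sec:elim}
Let $\cH$ be a finite family of at least two positive pairs, which we call \emph{profiles}.

\subsection{Balanced Weights}
A step at the plain mean of the profiles might exclude only a few of them, namely those $v$ with very large $[v,\bar u]$. We reduce the influence of these profiles.

\begin{lem}[Balancing]\label{lem:balance}
Let $\pi_v>0$ be probability weights on finitely many profiles. There are probability weights $\lambda_v>0$ such that $\bar u=\sum_v\lambda_vv$ satisfies
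\[
\lambda_v\le\tfrac87\pi_v\qquad\text{and}\qquad\lambda_v[v,\bar u]\le16V\pi_v\qquad\text{for all }v.
\]
\end{lem}
\begin{proof}
Maximize $\sum_v\pi_v\log\lambda_v-\frac1{16}\log[\bar u,\bar u]$ over the probability simplex. The second term is continuous there, so a maximizer exists and has positive entries. At the maximizer, $\pi_v/\lambda_v-[v,\bar u]/(16V)$ is independent of $v$. Multiplying by $\lambda_v$ and summing shows that its value is $7/8$. Hence
\[
\pi_v=\lambda_v\Big(\frac78+\frac{[v,\bar u]}{16V}\Big),
\]
which gives both bounds.
\end{proof}

\subsection{The Entropy Bound}
\begin{alg}[Elimination]\label{alg:elim}
Give every profile the weight one. Repeat the following until $T:=\lceil6\log_2|\cH|\rceil$ reports have been issued.
\begin{enumerate}
\item Let $\pi$ be the normalized weights of the remaining profiles. Form $\bar u$ as in Lemma~\ref{lem:balance} and take a Newton step at $\bar u$.
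\item If $V\ge4\delta$, delete every profile with $[\varphi,v]>\varphi_0$.
\item If $V<4\delta$, report $(u,A)$ and double the weight of every profile that is not $16$-served.
\end{enumerate}
\end{alg}

\begin{thm}[Entropy Bound]\label{thm:entropy}
Suppose that some profile in $\cH$ brackets a $\delta$-solution $\hat u$. Then Algorithm~\ref{alg:elim} stops after $\cO(\log|\cH|)$ Newton steps, where the constant is absolute. More than half of its reports are $2^{12}$-accurate.
\end{thm}
\begin{proof}
Consider first a step with $V\ge4\delta$. Let $\mathcal R$ be the set of deleted profiles, $P$ its $\pi$-weight, and $\bar u_{\mathcal R}:=\sum_{v\in\mathcal R}\lambda_vv$. By \eqref{eq:id}, $-\varphi_0\le VY/4$. Lemmas~\ref{lem:cut} and~\ref{lem:balance} give
\[
V\big(\tfrac12+\tfrac18Y\big)\le\sum_{v\in\mathcal R}\lambda_v\big([\varphi,v]-\varphi_0\big)
\le[|u|,\bar u_{\mathcal R}]+\tfrac27PVY .
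\]
We have $[\bar u,\bar u_{\mathcal R}]\le16VP$ and $\bar u_{\mathcal R}\le\bar u$. So \eqref{eq:cs} and \eqref{eq:id} yield $[|u|,\bar u_{\mathcal R}]\le V\sqrt{8P(1+Y)}$. If $P\le1/64$, the inequality of arithmetic and geometric means would give
\[
\frac12+\frac Y8\le\sqrt{\frac{1+Y}8}+\frac Y{224}\le\frac13+\frac{3(1+Y)}{32}+\frac Y{224},
\]
which is false for every $Y\ge0$. Thus the step multiplies the total weight by at most $63/64$.

Consider next a step with $V<4\delta$. By Lemma~\ref{lem:serve}(a), the served profiles have $\lambda$-weight at least $7/8$. Their $\pi$-weight is therefore at least $49/64>3/4$. Thus the step multiplies the total weight by at most $5/4$.

By Lemma~\ref{lem:cut}, the bracketing profile is never deleted. Suppose that at some time it has been doubled $j$ times and that $T'$ steps of the first kind have occurred. Then
\[
2^j\le|\cH|\,(5/4)^T(63/64)^{T'} .
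\]
This gives $T'=\cO(\log|\cH|)$. It also gives $j\le T/6+T\log_2(5/4)<T/2$. Hence the bracketing profile is served in more than half of the reports. By Lemma~\ref{lem:serve}(b) with $K=16$ and $V<4\delta$, those reports are $2^{12}$-accurate.
\end{proof}

\section{Dictionary Method}\label{sec:dict}
The families that we need are too large to enumerate efficiently. Their members, however, are short sums of elements of a small dictionary.

Let $\cD$ be a finite set of at least two simple nonnegative pairs, called \emph{atoms}, with $[a,a']\le\rho_0$ for all $a,a'\in\cD$. Suppose that a $\delta$-solution $\hat u$ is bracketed by a positive pair of the form
\begin{equation}\label{eq:sparse}
v=\sum_{a\in\cD^\star}\xi_aa,\qquad\xi_a\ge0,\quad\sum_{a\in\cD^\star}\xi_a\le1,\quad\cD^\star\subset\cD,\quad|\cD^\star|\le m .
\end{equation}
The bound $m$ is known and the set $\cD^\star$ is not. Put
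\[
L:=\lceil\log_2(2+\rho_0/\delta)\rceil,\qquad K:=24mL,\qquad C_0:=2\cdot10^5 .
\]

\subsection{Definition of a Run}
A \emph{run} receives probability weights $\theta_a>0$ on $\cD$. It may \emph{discard} atoms. Sums without a range extend over the atoms not yet discarded. The run keeps a level $\rho$ and a positive multiple $v_a$ of each atom, initially $\rho=\rho_0$ and $v_a=a$. While $\rho\ge8C_0K\delta$, it performs the following \emph{stage}.
\begin{enumerate}
\item[S1.] Set $S_0:=1$, and $S_a:=1$ for each remaining atom.
\item[S2.] Set $\lambda_a:=\theta_a/S_a^2$ and $\bar u:=\sum\lambda_av_a$. If $\bar u$ is not positive, abort the run. If $V=\frac12[\bar u,\bar u]\le\rho/(C_0K)$, go to S4.
\item[S3.] Take a Newton step at $\bar u$. Let $\beta$ be the largest number with $\beta\le1/(16K^3\rho)$ and $S_0+\beta\varphi_0\ge-1$. Add $\beta\varphi_0$ to $S_0$, and $\beta[\varphi,v_a]$ to each $S_a$. Discard the atoms with $S_a<1/K$. If $S_0<0$, abort the run. Otherwise go to S2.
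\item[S4.] Replace each $v_a$ by $v_a':=3v_a/(1+S_a)$ and form $\bar u':=\sum\theta_av_a'$. Discard the atoms with $[v_a',\bar u']>\rho/2$. Then halve $\rho$.
\end{enumerate}
After the last stage, set $\bar u:=\sum\theta_av_a$ and abort if this pair is not positive. Otherwise take a Newton step at $\bar u$, report $(u,A)$, and discard each atom whose $v_a$ is not $K$-served.

There are at most $L$ stages. By the choice of $\rho_0$ and by S4, we have before and after each stage
\begin{equation}\label{eq:level}
\Big[v_a,\sum\theta_{a'}v_{a'}\Big]\le\rho\qquad\text{for every remaining atom }a .
\end{equation}

\subsection{Analysis of a Run}
\begin{lem}[Cost of a Stage]\label{lem:stage}
A stage, completed or aborted, takes $\cO(K^4)$ Newton steps. The atoms that it discards have $\theta$-weight at most $4/K$.
\end{lem}
\begin{proof}
Let $\Theta_{\rm d}$ be the $\theta$-weight discarded so far in S3 during this stage, and put
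\[
\Psi:=S_0+\sum\theta_a/S_a+K\Theta_{\rm d}.
\]
Initially $\Psi\le2$. For $S\ge1/K$ and every real $\Delta$,
\begin{equation}\label{eq:taylor}
\frac1{\max\{S+\Delta,1/K\}}\le\frac1S-\frac\Delta{S^2}+\frac{K\Delta^2}{S^2}.
\end{equation}
If $S+\Delta\ge1/K$, this follows from the identity $\frac1{S+\Delta}=\frac1S-\frac\Delta{S^2}+\frac{\Delta^2}{S^2(S+\Delta)}$. As $\Delta$ decreases below $1/K-S\le0$, the left side is constant and the right side increases.

By \eqref{eq:taylor}, one execution of S3 changes $\Psi$ by at most
\[
-\beta\big([\varphi,\bar u]-\varphi_0\big)+K\beta^2\sum\lambda_a[\varphi,v_a]^2 .
\]
Since $\lambda_a\le K^2\theta_a$, \eqref{eq:level} gives $[v_a,\bar u]\le K^2\rho$. Using $|\varphi|\le2|u|$, \eqref{eq:cs} and \eqref{eq:id}, we obtain
\[
\sum\lambda_a[\varphi,v_a]^2\le4K^2\rho\,[u^2/\bar u,\bar u]=2K^2\rho V(1+Y).
\]
The quadratic term is thus at most $\beta V(1+Y)/8$. In S3 we have $V>\rho/(C_0K)\ge8\delta$. By Lemma~\ref{lem:cut}, $\Psi$ decreases by at least $\beta(5V/8-\delta)\ge\beta V/2$.

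Every execution of S3 that does not abort has $\beta=1/(16K^3\rho)$. It lowers $\Psi$ by at least $1/(32C_0K^4)$ and leaves $\Psi\ge0$. This bounds the number of steps. Moreover, $\Psi\le2$ and $S_0\ge-1$ hold throughout, so $\Theta_{\rm d}\le3/K$.

It remains to consider S4. We have $v_a'\le3v_a$. If $S_a\ge17$, then $v_a'\le v_a/6$, and \eqref{eq:level} gives $[v_a',\bar u']\le\rho/2$. For any atom, the inequality $3/(1+S)\le3/S\le\frac1{12}+27/S^2$ gives
\[
[v_a',\bar u']\le3\Big[v_a,\tfrac1{12}\sum\theta_{a'}v_{a'}+27\bar u\Big]\le\rho/4+81[v_a,\bar u].
\]
So an atom discarded in S4 has $\theta_a\le17^2\lambda_a$ and $[v_a,\bar u]>\rho/324$. Since $\sum\lambda_a[v_a,\bar u]=2V\le2\rho/(C_0K)$, these atoms have $\theta$-weight at most $17^2\cdot648/(C_0K)\le1/K$.
\end{proof}

\begin{lem}[Outcome of a Run]\label{lem:run}
A run discards $\theta$-weight at most $1/(4m)$. If it discards no atom of $\cD^\star$, then it does not abort and its report is $\cO(K^3)$-accurate.
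\end{lem}
\begin{proof}
By Lemmas~\ref{lem:stage} and~\ref{lem:serve}(a), the discarded weight is at most $(4L+2)/K\le1/(4m)$.

Suppose that no atom of $\cD^\star$ is discarded. We show by induction that before and after each stage
\begin{equation}\label{eq:simplex}
v=\sum_{a\in\cD^\star}\xi_av_a\quad\text{for some }\xi_a\ge0\text{ with }\sum_{a\in\cD^\star}\xi_a\le1 .
\end{equation}
Initially this is \eqref{eq:sparse}. During a stage, the inequality $[\varphi,v]\le\varphi_0$ of Lemma~\ref{lem:cut} preserves
\[
\sum_{a\in\cD^\star}\xi_aS_a\le S_0 .
\]
Hence $S_0\ge0$. Each $\bar u$ dominates a positive multiple of $v$, so it is positive. Thus the run does not abort. On reaching S4 we have $S_0\le\Psi\le2$. The coefficients $\xi_a(1+S_a)/3$ represent $v$ in terms of the $v_a'$, and their sum is at most one. This proves \eqref{eq:simplex}.

The final step $K$-serves $v_a$ for every $a\in\cD^\star$. The left sides of \eqref{eq:serve} are linear in $v$, so by \eqref{eq:simplex} the step also $K$-serves $v$. In this step \eqref{eq:level} gives $2V\le\rho<8C_0K\delta$. Now apply Lemma~\ref{lem:serve}(b).
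\end{proof}

\subsection{Repeated Runs}
\begin{alg}[Reweighting]\label{alg:dict}
Give every atom the weight one. Perform $T:=\lceil11m\ln|\cD|\rceil$ runs, each with the current normalized weights as $\theta$. After each run, double the weights of the atoms that it discarded.
\end{alg}

\begin{thm}[Dictionary Bound]\label{thm:dict}
Suppose that a $\delta$-solution is bracketed by a positive pair of the form \eqref{eq:sparse}. Then Algorithm~\ref{alg:dict} takes $\cO(m^5L^5\log|\cD|)$ Newton steps, and more than half of its reports are $\cO(m^3L^3)$-accurate.
\end{thm}
\begin{proof}
The number of steps is $\cO(TLK^4)$ by Lemma~\ref{lem:stage}. By Lemma~\ref{lem:run}, the final total weight is at most $|\cD|e^{T/(4m)}$. If $j$ runs discard an atom of $\cD^\star$, then one of these atoms has weight at least $2^{j/m}$. Hence
\[
j\le\frac{m\ln|\cD|+T/4}{\ln2}\le\frac{1/11+1/4}{\ln2}\,T<\frac T2 .
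\]
Each of the other runs issues an accurate report, by Lemma~\ref{lem:run}.
\end{proof}

\section{Newton Counts}\label{sec:counts}

\subsection{Solutions with Few Pieces}
\begin{prop}[Piecewise Monotone Solutions]\label{prop:pieces}
Let $\cI$ be divided into an ordered list of $n\ge2$ cells. Let $\delta\le1$ and $R\ge2$. Suppose that some $\delta$-solution is constant on each cell, takes values in $[1/R,R]$ and has $k$ pieces. Put $\Lambda:=\log(nR/\delta)$. Then one can compute reports, more than half of which are $\Theta$-accurate,
\begin{enumerate}
\item[(a)] with $\cO(k\Lambda^2)$ Newton steps and $\Theta=2^{12}$, or
\item[(b)] with $\cO(k^5\Lambda^{16})$ Newton steps and $\Theta=\cO(k^3\Lambda^9)$.
\end{enumerate}
If $\cI$ has $N$ points, variant (b) needs $\cO(Nk^5\Lambda^{16})$ further arithmetic operations.
\end{prop}
\begin{proof}
We may assume $k\le2n$. Round each value of the solution down to a power of two. The result $v$ is a bracket. Its values lie in a known set of $n_v=\cO(\Lambda)$ numbers, and it consists of at most $kn_v$ constant stretches.

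Let $\cH$ be the family of all pairs of this kind. Listing the start and the value of each stretch shows that $|\cH|\le(2nn_v)^{kn_v}$. Theorem~\ref{thm:entropy} gives (a).

Each stretch is a disjoint union of at most $2\lceil\log_2n\rceil$ dyadic blocks of cells. Put $m:=2kn_v\lceil\log_2n\rceil=\cO(k\Lambda^2)$. As atoms take $(mR\mathbf 1_B,0)$ and $(0,mR\mathbf 1_B)$ for all dyadic blocks $B$. Then \eqref{eq:sparse} holds with $|\cD|=\cO(n)$, $\rho_0=(mR)^2$ and $L=\cO(\Lambda)$. Theorem~\ref{thm:dict} gives (b). One pass down the dyadic tree forms a combination of atoms. One pass up the tree evaluates $[\,\cdot\,,a]$ or $\dft_A(a)$ for all atoms. Each pass costs $\cO(N)$ operations.
\end{proof}

\subsection{Linear Complementarity Problems}
\begin{thm}[Newton Count for Complementarity Problems]\label{thm:lcp}
Let $N,\kappa\ge2$ and $0<\eps\le1$. Let $M\in\R^{N\times N}$ satisfy $\|M\|_2\le\kappa$ and $e^{\mathsf T}Me\ge|e|^2/\kappa$ for all $e\in\R^N$. Suppose that the solution $(z^\star,s^\star)$ of
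\[
s=Mz+\mathbf q,\qquad z\ge0,\qquad s\ge0,\qquad z^{\mathsf T}s=0
\]
has entries at most $\kappa$ and has $k$ pieces. Put $\Lambda:=\log(N\kappa/\eps)$. Given $k$ and $\kappa$, one can compute $z$ with $|z-z^\star|\le\eps$ by solving $\cO(k\Lambda^2)$ linear systems, each with the matrix $M$ plus a positive diagonal. Alternatively, $\cO(k^5\Lambda^{16})$ such systems and $\cO(Nk^5\Lambda^{16})$ further operations suffice.
\end{thm}
\begin{proof}
Let $\mu$ be uniform on $\{1,\dots,N\}$, with each index as a cell, and let $\cG=\{(z,Mz+\mathbf q)\}$. A Newton step solves $(M+\operatorname{diag}(\bar s/\bar z))z=\bar s-\mathbf q$.

Let $0<\eta\le1$ and $\hat u:=(z^\star+\eta,s^\star+\eta)$. For $u\in\cG$ put $e:=z-z^\star$ and $\|e\|^2:=\ip ee=|e|^2/N$. Then
\begin{align*}
\ip zs-[u,\hat u]=\ip e{Me}-\eta\ip1{z+s}
&\ge\frac{\|e\|^2}\kappa-2\kappa\eta(1+\|e\|)\ge\frac{\|e\|^2}{2\kappa}-4\kappa^3\eta .
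\end{align*}
So $\hat u$ is a $\delta$-solution with $\delta=4\kappa^3\eta$, and a $\Theta$-accurate report has $|e|^2\le8N\kappa^4\Theta\eta$.

Take $\eta=(\eps/(N\kappa))^C$ with a large absolute constant $C$, and apply Proposition~\ref{prop:pieces} with $R=1/\eta$. We may assume $k\le2N$. In both variants, accurate reports then have $|e|\le\eps/3$. Lemma~\ref{lem:median} selects the output. There are $\cO(k\Lambda^3)$ reports, so the cost of comparing them is within the stated bound.
\end{proof}

\subsection{Linear-Quadratic Dynamic Optimization}
An exact discrete solution may oscillate even when the solution of \eqref{DOP} does not. This does no harm, because Proposition~\ref{prop:pieces} needs only one approximate solution with few pieces. We construct it from the continuous solution.

\begin{lem}[Reduction to the Slacks]\label{lem:reduce}
Let $\Phi(y,z)$ be a continuous convex quadratic function that is strongly convex in $y$, where $y$ ranges over a Hilbert space and $z\in L^2(\mu)$. Let $G(z):=\min_y\Phi(y,z)$, with minimizer $y(z)$, and let $\cG$ be the graph of $\nabla G$. Suppose that $\hat u\ge0$, $\Phi_0\in\R$ and a function $\Delta\ge0$ satisfy
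\[
\Phi(y,z)\ge\Phi_0+\ip{\hat s}z+\Delta(y,z)\ \text{ for all }y,z,\qquad G(\hat z)\le\Phi_0+\delta .
\]
Then $\hat u$ is a $\delta$-solution, and $E(u)\ge\Delta(y(z),z)$ on $\cG$.
\end{lem}
\begin{proof}
For $s=\nabla G(z)$, convexity gives $\ip s{z-\hat z}\ge G(z)-G(\hat z)\ge\ip{\hat s}z+\Delta(y(z),z)-\delta$.
\end{proof}

By \eqref{eq:prox}, a Newton step for this $\cG$ is one linear system in $(y,z)$. The function $G$ is never formed.

Given a small $\sigma>0$, let $\Pi$ denote averaging over the intervals of the uniform grid with $n$ intervals, and put
\begin{equation}\label{eq:param}
n:=\lceil\sigma^{-2\gamma-2}\rceil,\quad\omega:=\sigma^{2\gamma+1},\quad\delta:=\sigma^{7/8},\quad
\hat z:=\Pi z^\star+\tfrac1n,\quad\hat s:=\Pi s_\sigma+\tfrac1n .
\end{equation}
From now on, $C$ denotes constants that depend only on the problem. Averaging at most doubles the number of pieces, since only the intervals that contain a break point need separate treatment. A nonnegative function $\phi$ with $k$ pieces satisfies $\|\Pi\phi-\phi\|_{L^2}^2\le Ck\|\phi\|_{L^\infty}^2/n$. Hence, for small $\sigma$, the pair $\hat u=(\hat z,\hat s)$ has $4k$ pieces, takes values in $[1/n,n]$, and satisfies
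\begin{equation}\label{eq:approx}
\|\hat z-z^\star\|_{L^2}\le Cn^{-1/2},\qquad\|\hat s-s_\sigma\|_{L^2}\le C\sigma .
\end{equation}
Note also that $1/(n\omega)\le\sigma$.

\begin{thm}[Mesh-Independent Newton Count]\label{thm:dop}
Let \eqref{DOP} be convex linear-quadratic and satisfy (A.1)--(A.3), with $k,\gamma,q$ known. Let $\eps>0$ be sufficiently small, put $\sigma:=\eps^{18q+9}$, and let the mesh be any refinement of the uniform grid in \eqref{eq:param}. Then one can compute $x_h=(y_h,z_h)\in\cX_{h,p}$ with
\[
z_h\ge0,\qquad g_{\rm opt}\le\eps,\qquad r_{\rm feas}\le\eps,\qquad\|z_h-z^\star\|_{L^2}\le\eps
\]
by solving $\cO(k\log^2(1/\eps))$ linear finite element systems with Algorithm~\ref{alg:elim}, or $\cO(k^5\log^{16}(1/\eps))$ with Algorithm~\ref{alg:dict}. The constants in these counts depend only on $\gamma$ and $q$.
\end{thm}
\begin{proof}
\emph{Discrete problem.} Let $\cI$ consist of the $p+1$ Gauss points of each element, for each component of $z$, and let $\mu$ be given by the Gauss weights. Then $L^2(\mu)$ is isometric to the finite element space for $z$. A cell consists of the points of one component in one interval of the uniform grid. On $\cX_{h,p}$ consider the penalty functional
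\[
\Phi(x):=F(x)+\frac1{2\omega}r(x)+\sigma\|x\|_\cX^2 .
\]

\emph{A $\delta$-solution.} Put $d:=x-x^\star$, so that $\|\cC'd\|^2=r(x)$. By (A.2) and \eqref{eq:approx},
\begin{align*}
F(x)&=F(x^\star)+F'(x^\star)d+Q(d)\\
&\ge F(x^\star)+Q(d)+\ip{\hat s}z-\sigma^{-\gamma}\sqrt{r(x)}-C\sigma(1+\|x\|_\cX).
\end{align*}
We have $\sigma^{-\gamma}\sqrt r\le r/(4\omega)+\sigma$ and $4\omega\le1$. With the seminorm $|d|_*^2:=Q(d)+\|\cC'd\|^2$, it follows that
\[
\Phi(x)\ge F(x^\star)-C\sigma+\ip{\hat s}z+|x-x^\star|_*^2 .
\]
Let $\hat y$ be the piecewise linear interpolant of $y^\star$ on the grid. By (A.1), $\|\hat y-y^\star\|_{H^1}\le Cn^{-1/2}$. Together with \eqref{eq:approx}, this gives $r(\hat y,\hat z)\le C/n$ and $\Phi(\hat y,\hat z)\le F(x^\star)+C\sigma$. For small $\sigma$, Lemma~\ref{lem:reduce} therefore applies with $\Delta=|x-x^\star|_*^2$.

Proposition~\ref{prop:pieces} now gives the stated counts, because $\Lambda=\cO(\log(1/\eps))$. Lemma~\ref{lem:median} yields a point $x=(y,z)$ with
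\[
|x-x^\star|_*\le3\sqrt{\Theta\delta}\le\sigma^{1/3}.
\]

\emph{Recovery of $z_h$.} Put $\zeta:=\eps^3$, so that $\sigma^{1/3}=\zeta^{2q+1}$. By (A.3), $\|z-z^\star\|_{H^{-q}}\le C\zeta^{2q+1}$. Let $\mathsf S$ denote convolution with a smooth mollifier of radius $\zeta^2$, with the result set to zero within distance $\zeta^2$ of $\partial\Omega$. Its adjoint maps $L^2$ into $H_0^q$ with norm at most $C\zeta^{-2q}$. Hence $\|\mathsf S(z-z^\star)\|_{L^2}\le C\zeta$. Since $z^\star$ has bounded variation, $\|\mathsf Sz^\star-z^\star\|_{L^2}\le C\zeta$. So the nonnegative step function $z_h:=(\Pi\mathsf Sz)^+$ satisfies $\|z_h-z^\star\|_{L^2}\le C\zeta$.

\emph{Recovery of $y_h$.} With one more linear system, let $y_h$ minimize
\[
F(y,z_h)+\zeta^{-3/2}r(y,z_h)+\zeta\|y\|_{H^1}^2
\]
over the finite element space. Inserting $\hat y$ shows that the minimum is at most $F(x^\star)+C\zeta^{1/2}$. Thus $g_{\rm opt}\le C\zeta^{1/2}$. By convexity,
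\[
F(y,z_h)+\zeta\|y\|_{H^1}^2\ge F(x^\star)-C(1+\|y\|_{H^1})+\zeta\|y\|_{H^1}^2\ge F(x^\star)-C/\zeta .
\]
Thus $r_{\rm feas}\le C\zeta^{1/2}$. Finally, $C\zeta^{1/2}\le\eps$ for small $\eps$.
\end{proof}

The systems in this proof have the usual sparsity of a finite element penalty method. The proof uses only two facts about $y$: it lies in a Hilbert space, and $y^\star$ is approximated to order $n^{-1/2}$. It therefore also covers linear delay and partial differential equations with finitely many time-dependent inequalities, provided that $F$ and $\cC$ are continuous and the other assumptions hold.

\subsection{On Nonlinear Problems}\label{sec:nonlinear}
Near a solution of a nonlinear problem, that solution approximately solves each quadratic subproblem. So we need no information about the exact solutions of the subproblems.

After elimination of the states, consider
\[
\min_{w\in\cW}J(w)\quad\text{subject to}\quad g(w)\ge0 ,
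\]
where $\cW$ is a Hilbert space and $g(w)\in L^2(\Omega)^{n_z}$. Let $w^\star$ be feasible and $z^\star:=g(w^\star)$. Let $\cV$ be a Hilbert space that embeds continuously into $L^2(\Omega)^{n_z}$.
\begin{itemize}
\item[(B.1)] Near $w^\star$, the maps $J$ and $g-z^\star:\cW\to\cV$ have Lipschitz continuous second derivatives. The derivative $g'(w^\star)$ maps onto $\cV$.
\item[(B.2)] There is $s^\star\in\cV^*$ with $J'(w^\star)=g'(w^\star)^*s^\star$. The form $J''(w^\star)-s^\star g''(w^\star)$ is coercive on all of $\cW$.
\item[(B.3)] The slack $z^\star$ is bounded and has $k$ pieces. There is $\gamma\ge1$ such that, for every small $\sigma$, some $s_\sigma\ge0$ with $k$ pieces satisfies $\|s_\sigma-s^\star\|_{\cV^*}\le\sigma$, $\ip{s_\sigma}{z^\star}\le\sigma$ and $\|s_\sigma\|_{L^\infty}\le\sigma^{-\gamma}$.
\end{itemize}
For example, take smooth control-affine dynamics with given initial state, a smooth cost that is quadratic in the control $w\in L^2$, and one state constraint of any order $q$. Let $\cV$ consist of the functions in $H^q$ whose derivatives of order below $q$ vanish initially. Then (B.1) holds if the coefficient of $w$ in the $q$th derivative of the constraint never vanishes along the solution. Surjectivity amounts to solving a Volterra equation of the second kind.

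\begin{thm}[Local Newton Count]\label{thm:nonlinear}
Assume (B.1)--(B.3), with $k,\gamma$ known. There is $\eps_0\in(0,1)$ with the following property. Given $w_0$ with $\|w_0-w^\star\|\le\eps_0$ and $0<\eps<\eps_0$, one can compute $w$ with $\|w-w^\star\|\le\eps$ by solving inequality-free linear-quadratic problems exactly in function space. Their number is $\cO(k\log^2(1/\eps))$ with Algorithm~\ref{alg:elim}, or $\cO(k^5\log^{16}(1/\eps))$ with Algorithm~\ref{alg:dict}.
\end{thm}
\begin{proof}
Suppose that $\|w-w^\star\|\le\eta$, with $\eta$ small. By (B.1), $g'(w)$ has a uniformly bounded right inverse. Hence the minimizer $s_w\in\cV^*$ of $\|J'(w)-g'(w)^*s\|$ satisfies $\|s_w-s^\star\|\le C\eta$. By (B.2), the model
\[
P(d):=J'(w)d+\tfrac12\big(J''(w)-s_wg''(w)\big)[d,d]
\]
is uniformly strongly convex. Taylor's formula and the right inverse give a point $\tilde d$ with
\[
g(w)+g'(w)\tilde d=z^\star,\qquad\|w+\tilde d-w^\star\|\le C\eta^2 .
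\]
Taylor's formula for $J'-g'^*s^\star$, which vanishes at $w^\star$, then gives $\|P'(\tilde d)-g'(w)^*s^\star\|\le C\eta^2$.

Use \eqref{eq:param} with $\sigma:=\eta^4$, and let $\mu$ be Lebesgue measure on $n_z$ copies of $\Omega$. Put
\[
e:=g(w)+g'(w)d-z,\qquad\Phi(d,z):=P(d)+\frac1{2\omega}\|e\|_{L^2}^2 .
\]
We have $g'(w)(d-\tilde d)=z-z^\star+e$. By (B.3) and \eqref{eq:approx}, each of $\|\hat s-s^\star\|_{\cV^*}$, $\ip{\hat s}{z^\star}$ and $\omega\|\hat s\|_{L^2}^2$ is at most $C\sigma$. So there is $\alpha>0$, independent of $\eta$, such that
\begin{align*}
\Phi(d,z)&\ge P(\tilde d)+\ip{\hat s}{z-z^\star+e}-C\eta^2\|d-\tilde d\|+2\alpha\|d-\tilde d\|^2+\frac{\|e\|_{L^2}^2}{2\omega}\\
&\ge P(\tilde d)-C\sigma+\ip{\hat s}z+\alpha\|d-\tilde d\|^2 .
\end{align*}
Also $\Phi(\tilde d,\hat z)\le P(\tilde d)+C/(n\omega)\le P(\tilde d)+C\sigma$.

Lemma~\ref{lem:reduce}, Proposition~\ref{prop:pieces} and Lemma~\ref{lem:median} yield $d$ with $\|d-\tilde d\|\le C\sqrt\Theta\,\eta^{7/4}$. Here $\Lambda=\cO(\log(1/\eta))$, and $\Theta$ is at most polylogarithmic in $1/\eta$. If $\eps_0$ is small enough and $\eta\le\eps_0$, then
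\[
\|w+d-w^\star\|\le\eta^{3/2}.
\]
Repeat this with $\eta_j:=\eps_0^{(3/2)^j}$ until $\eta_j\le\eps$. The bounds on the counts of the rounds grow geometrically, so their sum has the order of the last one.
\end{proof}

\section{Conclusions}\label{sec:concl}
For a monotone problem, the number of Newton steps needed to reach a small energy error is bounded by the entropy of a family that describes an approximate solution within a factor of two. Under (A.1)--(A.3), this gives a polylogarithmic, mesh-independent count for linear-quadratic dynamic optimization. Under (B.1)--(B.3), it gives such a count locally for nonlinear problems in function space.

The results are asymptotic and assume exact arithmetic. Algorithm~\ref{alg:elim} enumerates a very large family. The constants and exponents of Algorithm~\ref{alg:dict}, and the grid required in Theorem~\ref{thm:dop}, are far from practical, and we report no numerical experiments. The bounds concern these two algorithms and do not apply to the path-following solver used in \cite{NK}. It remains open whether the count $\cO(k\Lambda^2)$ can be attained with linear work between the steps.

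\end{document}
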